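\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{Pathwidth, Online Coloring, and the\\ Chromatic Number of $K_r$-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterexamples to a coloring conjecture can be searched for in order of increasing treewidth or in order of increasing pathwidth. For triangle-free graphs, the largest chromatic number at treewidth $k\ge1$ is $\lceil (k+3)/2\rceil$, and a recent automated search found that at $k=4$ this value is also attained for pathwidth. In this work, we show that the two measures diverge for large $k$. For each fixed $r\ge 3$ and all sufficiently large $k$, every $K_r$-free graph of pathwidth at most $k$ has chromatic number at most $k/2^{c_r(\log k)^{1/(r-1)}}$, where $c_r>0$. In particular, $k/2^{\Omega(\sqrt{\log k})}$ colors suffice in the triangle-free case.

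The proof combines two results. First, every graph of pathwidth at most $k$ splits into two induced subgraphs of treedepth at most $6(k+1)$. This makes the problem equivalent, up to a factor of $12$, to deterministic online coloring. Second, for fixed $r\ge3$ and large $n$, the $K_r$-free graphs on $n$ vertices can be colored online with $n/2^{c_r(\log n)^{1/(r-1)}}$ colors by a deterministic algorithm of unrestricted running time. The best previous bound saved a factor of $\log n/\log\log n$ for triangle-free graphs, and only an iterated logarithm for $r\geq 4$.
\end{abstract}

\section{Introduction}

In width-based automated theorem proving \cite{OV}, a conjecture is tested on all graphs of width at most $k$, for growing values of $k$. The choice of width measure matters. A search over path decompositions needs no join operation, and is much cheaper in practice than a search over tree decompositions. For instance, de Oliveira Oliveira and Urmian \cite{OU} verified the triangle-free case of Reed's conjecture automatically up to pathwidth $5$, against treewidth $3$. One would like to know how much is lost by giving up joins.

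Their case study suggests a precise form of this question. Dvo\v{r}\'ak and Kawarabayashi \cite{DK} proved that for $k\ge1$ the maximum chromatic number of a triangle-free graph of treewidth at most $k$ is exactly $\lceil (k+3)/2\rceil$. The join-free search of \cite{OU} produced a triangle-free graph of pathwidth $4$ and chromatic number $4$, so nothing is lost at $k=4$. For general $k$, the bounds recorded for pathwidth by Bria\'nski, Hickingbotham and Wood \cite{BHW} are $(1-o(1))\sqrt{2k}$ from below and $\lceil (k+3)/2\rceil$ from above. These bounds leave open whether excluding triangles saves only a constant factor, as it does for treewidth, or an unbounded factor, as it does for maximum degree \cite{Joh}.

\subsection{Our Results}

We show that the saving is unbounded. In fact it exceeds every power of $\log k$, and it does so for every fixed excluded clique. Let $\pi_r(k)$ be the maximum chromatic number of a $K_r$-free graph of pathwidth at most $k$.

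\begin{theorem}[Chromatic number vs pathwidth]\label{thm:main}
For each $r\ge 3$ there is $c_r>0$ such that for all sufficiently large $k$,
\[
\pi_r(k)\le k\cdot 2^{-c_r(\log k)^{1/(r-1)}}.
\]
\end{theorem}

By contrast, there are $K_r$-free graphs of treewidth at most $k$ and chromatic number greater than $(1-2^{2-r})k$ \cite{DK}. Our proof has a structural part and an algorithmic part. Let $g_r(n)$ be the least number of colors with which a deterministic online algorithm can color all $K_r$-free graphs on at most $n$ vertices.

\begin{theorem}[Splitting theorem]\label{thm:split}
The vertex set of every graph of pathwidth at most $k$ can be partitioned into two sets, each inducing a subgraph of treedepth at most $6(k+1)$.
\end{theorem}

From this we deduce that $g_r(k+1)\le \pi_r(k)\le 12\,g_r(k+1)$ (Corollary~\ref{cor:equiv}). Our main technical result is a new upper bound on $g_r$.

\begin{theorem}[Online coloring]\label{thm:online}
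For each $r\ge 3$ there is $c'_r>0$ such that for all sufficiently large $n$,
\[
g_r(n)\le n\cdot 2^{-c'_r(\log n)^{1/(r-1)}}.
\]
\end{theorem}

The first sublinear bound on $g_r$ comes from the 1989 algorithm of Lov\'asz, Saks and Trotter \cite{LST}. It gives $g_r(n)=O(n/\log^{(2r-4)}n)$, where $\log^{(j)}$ is the $j$-fold iterated logarithm. This was first improved in 2026, by Brada\v{c}, Fox, Steiner, Sudakov and Zhang \cite{BFSSZ}, whose bounds for fixed $r$ are
\begin{equation}\label{eq:known}
\Omega\bigl(n^{(r-2)/(r-1)}\bigr)\;\le\; g_r(n)\;\le\; O\Bigl(\frac{n\log^{(r-1)}n}{\log^{(r-2)}n}\Bigr).
\end{equation}
Theorem~\ref{thm:online} raises the factor saved from $\log n/\log\log n$ to $2^{\Omega(\sqrt{\log n})}$ for $r=3$, and from less than $\log\log n$ to $2^{\Omega((\log n)^{1/3})}$ for $r=4$. It also extends to graphs with few copies of $K_r$ (Theorem~\ref{thm:few}).

Our algorithm keeps one idea of \cite{LST}: vertices with many earlier neighbors are grouped so that cliques within a group have a common neighbor. The groups are formed by density increments, and their analysis uses the positivity of odd moments. This combination originates in the work of Kelley and Meka on arithmetic progressions \cite{KM}, and has been developed for matrices and graphs in \cite{KLM,AFKLM,FHHK}. Those arguments see the whole input before choosing an increment. An online algorithm has to prepare its increments in advance, against an adversary who knows them. We achieve this with a variant of $\varepsilon$-nets \cite{HW}, and we charge the number of prepared increments to their size.

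The closest predecessor of Theorem~\ref{thm:split} is due to Norin, Scott and Wood \cite{NSW}. They showed that graphs of pathwidth at most $k$ have a $2$-coloring whose monochromatic paths have at most $(k+3)^k$ vertices, and we borrow their idea of alternating two colors along the decomposition. Together with \cite{HJMPUW}, their result gives two parts of treedepth $O(k^2\log k)$. Since $g_3(n)=\Omega(\sqrt n)$, even a quadratic bound would be too weak for our purpose.

\section{Preliminaries}

\head{Basic notation.}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are in base $2$, except for $\ln$. For a real random variable $Z$ and $p\ge1$, we let $\|Z\|_p=(\E|Z|^p)^{1/p}$. The \emph{density} of a set $S$ in a nonempty finite set $X$ is $d(S\mid X)=|S\cap X|/|X|$. A \emph{list} of sets may contain repetitions, and its members are counted with multiplicity.

\head{Graphs and width measures.}
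Graphs are finite and simple. A \emph{path decomposition} of $G$ is a sequence of vertex sets, called bags, such that each edge lies in some bag and each vertex occurs in a nonempty run of consecutive bags. The \emph{pathwidth} of $G$ is the least $k$ for which there is such a sequence with bags of size at most $k+1$.

The \emph{treedepth} $\td(G)$ is the least height, counted in vertices, of a rooted forest on $V(G)$ in which each edge of $G$ joins a vertex to one of its ancestors. We use three standard facts. The treedepth of a graph is the maximum treedepth of its components. Deleting a vertex lowers the treedepth by at most one. The pathwidth of $G$ is at most $\td(G)-1$.

\head{Online coloring.}
An online algorithm is given a bound $n$ on the number of vertices. The vertices then arrive one at a time, each with its edges to earlier vertices. On arrival, a vertex must receive a permanent color different from the colors of its earlier neighbors. All our algorithms are deterministic, and their running time is unrestricted. By naming colors in order of first use, we may assume that an algorithm using at most $q$ colors takes them from $[q]$. \emph{First-Fit} gives each vertex the least color absent from its earlier neighbors.

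\head{Concentration.}
Hoeffding's inequality \cite{Hoe} states that the average of $w$ independent, identically distributed random variables with values in $[0,1]$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2w\varepsilon^2}$.

\section{From Pathwidth to Online Coloring}

In this section, we prove Theorem~\ref{thm:split} and show that $\pi_r$ and $g_r$ have the same order of growth.

\subsection{Splitting a Path Decomposition}

Intuitively, we regard vertices as intervals and process long intervals before short ones. Meanwhile we cut the line at more and more points, colored alternately red and blue. The cuts stay so far apart that the interval being processed contains at most one of them, and hence avoids all cuts of some color.

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $G$ be a nonempty graph with a path decomposition whose bags have size at most $k+1$. Choose distinct numbers $\varepsilon_v\in(0,1/2)$ for $v\in V(G)$. If $v$ occurs in the bags with indices $b,\dots,b'$, we identify $v$ with the real interval $[b-\varepsilon_v,b'+\varepsilon_v]$. All endpoints are distinct, adjacent vertices intersect, and every point lies in at most $k+1$ intervals.

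\head{Layers.}
Let $R_1=V(G)$. Given $R_i$, consider its intervals that are maximal under inclusion. Let $L_i$ be a minimal family of these with the same union as $R_i$, and let $R_{i+1}=R_i\setminus L_i$. Every point covered by $R_i$ is covered fewer times by $R_{i+1}$, so $R_{k+2}=\emptyset$. The layers have the following properties.
\begin{enumerate}
\item[(L1)] If $j\le i$, then no interval of $L_i$ properly contains an interval of $L_j$. This holds because $L_i\subseteq R_j$.
\item[(L2)] No point lies in three intervals of $L_i$. Otherwise one of the three would be covered by the other two, contrary to minimality.
\item[(L3)] Any five intervals of $L_i$ include three that are pairwise disjoint. Indeed, by (L1) their left and right endpoints come in the same order, and by (L2) the first, third and fifth are then disjoint.
\end{enumerate}

\head{Cuts.}
We construct finite sets $P_0\subseteq P_1\subseteq\dots\subseteq P_{k+1}$ of points, called \emph{cuts}. Each cut is permanently red or blue, and in each $P_i$ the colors alternate from left to right. A \emph{gap} is the open interval between two consecutive cuts.

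The set $P_0$ has a red cut to the left of all intervals and a blue cut to the right of all intervals. To obtain $P_i$ from $P_{i-1}$, repeat the following step as long as possible. Choose a gap containing three pairwise disjoint intervals $J,J',J''$ of $L_i$, in this order. Insert one cut strictly between $J$ and $J'$ and another strictly between $J'$ and $J''$, and color them so that the colors still alternate.

Throughout this process, every gap contains an interval of $L_1\cup\dots\cup L_i$. Since gaps are disjoint, the process terminates. By the same invariant and (L1), no interval of $L_i$ contains two cuts of $P_i$. By (L3), each gap of $P_i$ contains at most four intervals of $L_i$.

\head{The partition.}
For $v\in L_i$, let $x(v)$ be the last cut of $P_i$ strictly to the left of $v$, and let $y(v)$ be the next cut of $P_i$. Give $v$ the color of $x(v)$. Either $v$ lies in the gap $(x(v),y(v))$, or $v$ contains $y(v)$ and no other cut of $P_i$. In both cases, $v$ contains no cut of $P_i$ of its own color.

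Fix a color, say red, and let $G_i$ be the subgraph induced by the red vertices of $R_i$. A red vertex of $L_j$ with $j\geq i$ avoids the red cuts of $P_j\supseteq P_i$. So if $D$ is a component of $G_i$, then the union of its intervals is an interval containing no red cut of $P_i$. Hence all vertices $v$ of $D$ in $L_i$ have the same $x(v)$ and the same $y(v)$. At most four of them lie in the gap between these cuts, and by (L2) at most two contain $y(v)$. Deleting these at most six vertices from $D$ leaves a subgraph of $G_{i+1}$.

Thus $\td(G_i)\le 6+\td(G_{i+1})$. Since $G_{k+2}$ is empty, $\td(G_1)\le 6(k+1)$. The same argument applies to blue.
\end{proof}

\subsection{Treedepth and Online Algorithms}

The next lemma is implicit in earlier work; arguments of this kind appear in \cite{DKV}, \cite[Lemma~5]{DK}, \cite[Theorem~10]{BHW} and \cite[Proposition~1.3]{BFSSZ}. We include the short proof.

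\begin{lemma}[Treedepth and online coloring]\label{lem:td}
For $r\ge3$ and $n\ge1$, the maximum chromatic number of a $K_r$-free graph of treedepth at most $n$ equals $g_r(n)$.
\end{lemma}
\begin{proof}
Let $G$ be $K_r$-free, with a rooted forest witnessing $\td(G)\le n$. For each vertex $v$, present the subgraph induced by $v$ and its ancestors to a fixed optimal online algorithm, starting at the root. Give $v$ the color it receives in this run. The run for an ancestor of $v$ is a prefix of the run for $v$, so the coloring is proper.

Conversely, let $U$ have one vertex for each $K_r$-free graph $F$ with vertex set $[m]$, for $1\le m\le n$. The ancestors of $F$ are its restrictions to $[j]$ for $j<m$. Join $F$ to its restriction to $[j]$ exactly when $j$ and $m$ are adjacent in $F$. Then $\td(U)\le n$. The path from the root to $F$ induces a copy of $F$, and every clique lies on such a path, so $U$ is $K_r$-free. A proper coloring of $U$ defines an online algorithm: when the graph seen so far is $F$, give the newest vertex the color of $F$. Hence $g_r(n)\le\chi(U)$.
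\end{proof}

\begin{corollary}\label{cor:equiv}
For all $r\ge3$ and $k\ge0$, we have $g_r(k+1)\le\pi_r(k)\le 12\,g_r(k+1)$.
\end{corollary}
\begin{proof}
Graphs of treedepth at most $k+1$ have pathwidth at most $k$, so Lemma~\ref{lem:td} gives the first inequality. Theorem~\ref{thm:split} and Lemma~\ref{lem:td} give $\pi_r(k)\le 2g_r(6(k+1))$. Finally, $g_r(6(k+1))\le 6g_r(k+1)$, because an online algorithm can restart with new colors after every $k+1$ vertices.
\end{proof}

\section{Online Partitioning of Dense Sets}

In this section, we prove a statement about set systems. It says that a stream of dense sets can be divided online into batches of large capacity, so that small subfamilies of a batch rarely have a small intersection. In Section~\ref{sec:few}, the sets will be neighborhoods of arriving vertices.

\begin{theorem}[Online partitioning]\label{thm:partition}
For each power of two $t\ge2$ there is a positive integer $C=C(t)$ with the following property. Let $p\ge\ell\ge1$ and $n$ be integers such that $p$ is odd and $Cp\ell\le\log n\le 2^\ell$. There is a deterministic algorithm that receives at most $n$ subsets of $[n]$, each of size at least $2^{-\ell}n$, and permanently assigns each set to a batch on arrival. A batch is given an integer capacity $N$ when it is opened, and receives at most $N$ sets. Moreover:
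\begin{enumerate}
\item[(a)] every capacity satisfies $2^{-Cp\ell}n\le N\le n$;
\item[(b)] the capacities sum to at most $4n$;
\item[(c)] for each $s\in[t]$ and each batch of capacity $N$, there are at most $2^{-p}N^s$ ways to choose $s$ members of the batch whose intersection has fewer than $2^{-Cp\ell}n$ elements.
\end{enumerate}
\end{theorem}

\subsection{Gains and Nets}

\begin{definition}[Gain]
Let $\emptyset\ne Y\subseteq X$, and let $S$ be a set meeting $X$. The \emph{gain} of $S$ on $Y$, relative to $X$, is
\[
\gamma_X(S,Y)=\frac{d(S\mid Y)}{d(S\mid X)}=\frac{d(Y\mid S\cap X)}{d(Y\mid X)}.
\]
\end{definition}

Intuitively, the gain is the factor by which $S$ becomes denser when the universe shrinks from $X$ to $Y$. The next lemma selects a few sets $Y$ that serve every future set $S$ at once.

\begin{lemma}[Nets]\label{lem:net}
Let $n,t\ge2$, $1\le M\le n^t$, $\lambda>0$ and $\delta,\sigma,\xi\in(0,1]$. Let $1\le |X|\le n$, and let $\cY$ be a list of at most $M$ subsets of $X$, each of density at least $\sigma$ in $X$. There is a collection $\cR$ of at most
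\[
\frac{6t(\log n)^2}{\delta\sigma^2\xi^2}
\]
members of $\cY$ such that the following holds for every set $S$ meeting $X$. If $\gamma_X(S,Y)\ge\lambda+\xi$ for at least $\delta M$ members $Y$ of $\cY$, then $\gamma_X(S,Y)\ge\lambda$ for some $Y\in\cR$.
\end{lemma}
\begin{proof}
We may assume that $\cY$ is nonempty. Let $w=\lceil 2\ln(4n^t)/(\sigma\xi)^2\rceil$, so that $w\le 5t\log n/(\sigma\xi)^2$. For a sequence $T\in X^w$, let $\tilde\gamma(T,Y)$ be the fraction of entries of $T$ lying in $Y$, divided by $d(Y\mid X)$.

For every $S$ meeting $X$ there is $T\in X^w$ such that
\begin{equation}\label{eq:sketch}
|\tilde\gamma(T,Y)-\gamma_X(S,Y)|\le\xi/2\qquad\text{for all }Y\in\cY.
\end{equation}
To see this, draw the entries of $T$ independently and uniformly from $S\cap X$. By Hoeffding's inequality, the fraction of entries in a given $Y$ differs from $d(Y\mid S\cap X)$ by more than $\sigma\xi/2$ with probability at most $2e^{-w\sigma^2\xi^2/2}\le 1/(2n^t)$. A union bound gives \eqref{eq:sketch}.

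Say that $Y$ \emph{hits} $T$ if $\tilde\gamma(T,Y)\ge\lambda+\xi/2$. Call $T$ \emph{popular} if at least $\delta M$ members of $\cY$ hit it. Draw $z=\lfloor w\ln n/\delta\rfloor+1$ members of $\cY$ independently and uniformly. A given popular $T$ is hit by none of them with probability at most $e^{-\delta z}<n^{-w}$. Since $|X^w|\le n^w$, some outcome $\cR$ hits every popular sequence. The number $z$ is at most the stated bound.

Now let $S$ satisfy the hypothesis, and take $T$ as in \eqref{eq:sketch}. Then $T$ is popular, so some $Y\in\cR$ hits it. Using \eqref{eq:sketch} again, we get $\gamma_X(S,Y)\ge\lambda$.
\end{proof}

\subsection{From Upper Tails to Lower Tails}

Nets will ensure that intersections within a batch are rarely much larger than those of independent random sets. We need to know that they are rarely much smaller. The next lemma makes this passage by iterating the odd-moment argument of Kelley and Meka \cite{KM,KLM}.

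Let $f_1,\dots,f_N:X\to[0,\infty)$ be functions with mean $1$ under the uniform distribution on $X$. For $u=(u_1,\dots,u_s)\in[N]^s$, put
\[
F_u=f_{u_1}\cdots f_{u_s},\qquad \rho(u)=\E_{x\in X}F_u(x).
\]
We write $\rho_s$ for the random variable $\rho(u)$, where $u$ is uniform in $[N]^s$.

\begin{lemma}[Lower tails]\label{lem:tail}
Let $t\ge2$ be a power of two, let $p\geq1$ be odd, and let $\eta=1/(4t^3)$. If $\|(\rho_s-1)_+\|_p\le\eta$ for all $2\le s\le t$, then $\Pr[\rho_t\le1/2]\le 2^{-p}$.
\end{lemma}
\begin{proof}
Let $e_s=\|\rho_s-1\|_p$. We show that $e_s\le s^3\eta$ for $s=1,2,4,\dots,t$. Clearly $e_1=0$. Suppose that the bound holds for some $s\le t/2$. For independent uniform $u,v\in[N]^s$, let
\[
Z=\E_{x\in X}\bigl[(F_u(x)-1)(F_v(x)-1)\bigr]
=(\rho(u,v)-1)-(\rho(u)-1)-(\rho(v)-1),
\]
where $(u,v)$ denotes concatenation. Expanding the power and using independence, we get
\[
\E Z^p=\E_{x_1,\dots,x_p\in X}\Bigl(\E_u\prod_{j=1}^p(F_u(x_j)-1)\Bigr)^2\ge0.
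\]
Since $p$ is odd, $|Z|^p=2(Z_+)^p-Z^p$. Therefore $\|Z\|_p\le2\|Z_+\|_p$. The second expression for $Z$ and the triangle inequality give $\|Z_+\|_p\le\eta+2e_s$ and $e_{2s}\le\|Z\|_p+2e_s$. Hence
\[
e_{2s}\le2\eta+6e_s\le(2s)^3\eta.
\]
It follows that $e_t\le1/4$. By Markov's inequality, $\Pr[|\rho_t-1|\ge1/2]\le(2e_t)^p\le2^{-p}$.
\end{proof}

\subsection{The Partitioning Algorithm}

\head{Parameters.}
Let $\eta=1/(4t^3)$, define $\theta>1$ by $\theta^{2t}=1+\eta/2$, and fix an integer $a$ such that
\begin{equation}\label{eq:a}
2^a\ge\max\Bigl\{\frac{12t^2\,2^{2t+3}}{(\theta-1)^2},\ \frac{32\,t\cdot t!}{\eta}\Bigr\}.
\end{equation}
These three constants depend only on $t$. Put
\[
\alpha=2^{-\ell},\qquad H=\lfloor\ell/\log\theta\rfloor,\qquad Q=2^{5apH},\qquad N_0=\lceil n/Q\rceil,\qquad \delta_i=2^{-api}\quad(i\ge1).
\]
Note that $H\ge1$ and $\theta^{H+1}>1/\alpha$. Since $H\le\ell/\log\theta$ and $\ell\le p$, we can choose $C=C(t)$ so that
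\begin{equation}\label{eq:C}
Q\cdot t^2(4/\eta)^p\alpha^{-tp}\le2^{Cp\ell}
\qquad\text{and}\qquad
2\alpha^{-t(H+1)}\le2^{Cp\ell}.
\end{equation}
Recall that $2^{Cp\ell}\le n$ by hypothesis.

\head{The tree.}
The algorithm maintains a growing rooted tree. Each node has a label $(X,h)$, where $X\subseteq[n]$ is nonempty and $h\in\{0,\dots,H\}$ is the \emph{weight} of the node. Different nodes may have equal labels. Initially there is only the root, labeled $([n],0)$. Each node has its own sequence of batches, numbered $b=0,1,\dots$, and batch $b$ has capacity $\min\{2^bN_0,n\}$.

Suppose that a batch at $(X,h)$ has members $S_1,S_2,\dots$ in order of arrival. For $j\in[t-1]$, let $\cY_j(m)$ be the list obtained by taking the set $X\cap\bigcap_{u\in J}S_u$ for each $j$-element set $J\subseteq[m]$, and discarding the sets of density less than $\alpha^t$ in $X$.

\head{Processing a set.}
When a set $S$ arrives, the algorithm performs three steps. All choices are made by some fixed rule.
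\begin{enumerate}
\item \textbf{Descend.} Start at the root. While the current node $(X,h)$ has a child $(Y,h+i)$ with $\gamma_X(S,Y)\ge\theta^i$, move to such a child.
\item \textbf{Store.} Let $(X,h)$ be the node where the descent stops. Put $S$ in the first batch of this node that is not full, opening it if necessary. Let $N$ be the capacity of this batch, and let $m$ be its new number of members.
\item \textbf{Extend.} For each $i\in[H-h]$ such that $m$ is a multiple of $\lceil\delta_iN\rceil$, and for each $j\in[t-1]$, apply Lemma~\ref{lem:net} to $\cY_j(m)$ with
\[
M=N^j,\qquad\lambda=\theta^i,\qquad\delta=\delta_i,\qquad\sigma=\alpha^t,\qquad\xi=\theta-1.
\]
For each $Y$ in the resulting collection $\cR$, give the node a new child $(Y,h+i)$.
\end{enumerate}

By induction along the descent, a set $S$ that reaches $(X,h)$ satisfies
\begin{equation}\label{eq:density}
d(S\mid X)\ge\alpha\theta^h.
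\end{equation}
In particular, the gains in Step~1 are defined. Every node has at most $H$ proper ancestors, and the universe of a child has density at least $\alpha^t$ in that of its parent. So every node $(X,h)$ satisfies
\begin{equation}\label{eq:universe}
|X|\ge\alpha^{tH}n.
\end{equation}

\subsection{Correctness}

Large gains have to be detected even when they are rare, and this takes many children. However, a large gain also uses up much of the available weight. The next lemma shows that the two effects balance.

\begin{lemma}[The tree is small]\label{lem:size}
The tree has at most $Q$ nodes, and conditions (a) and (b) of Theorem~\ref{thm:partition} hold.
\end{lemma}
\begin{proof}
When batch $b$ of a node is opened, the earlier batches of that node are full. Each of them has capacity less than $n$, since at most $n$ sets arrive. Thus they hold exactly $(2^b-1)N_0<n$ sets. It follows that a node opens at most $\log n+1\le2\log n$ batches.

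For a given $i$, a batch triggers Step~3 at most $1/\delta_i$ times. Hence the number of children of weight $h+i$ of a node of weight $h$ is at most
\[
2\log n\cdot\frac1{\delta_i}\cdot t\cdot\frac{6t(\log n)^2}{\delta_i\alpha^{2t}(\theta-1)^2}
\le\frac{12t^2}{(\theta-1)^2}\,2^{(2t+3)\ell}\,2^{2api}\le2^{3api}.
\]
Here we used $\log n\le2^\ell$, $\ell\le p$ and \eqref{eq:a}. The weight increments on the path to a node of weight $h$ form one of at most $2^h$ compositions of $h$. So there are at most $2^{(3ap+1)h}$ nodes of weight $h$, and at most $2^{(3ap+1)H+1}\le Q$ nodes in total.

Every capacity lies between $N_0$ and $n$, and $N_0\geq n/Q\ge2^{-Cp\ell}n$ by \eqref{eq:C}. This gives (a). Suppose that a node stores $n'$ sets. Its batches other than the last are full, and so have total capacity at most $n'$. By the first paragraph, its last batch has capacity at most $N_0+n'$. Summing over the nodes, the total capacity is at most $QN_0+2n\le3n+Q\le4n$. This gives (b).
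\end{proof}

\begin{lemma}[Large gains are rare]\label{lem:rare}
Let $S_{m+1}$ be a member of a batch of capacity $N$ at $(X,h)$, where $m\ge0$. For all integers $i\ge1$ and $j\in[t-1]$, at most $2\delta_iN^j$ members $Y$ of $\cY_j(m)$ satisfy $\gamma_X(S_{m+1},Y)\ge\theta^{i+1}$.
\end{lemma}
\begin{proof}
By \eqref{eq:density}, every gain of $S_{m+1}$ is at most $1/(\alpha\theta^h)<\theta^{H-h+1}$. We may therefore assume that $i\le H-h$.

Let $m'$ be the largest multiple of $\lceil\delta_iN\rceil$ in $\{0,\dots,m\}$. Then $m-m'<\delta_iN$, so at most $\delta_iN^j$ of the $j$-element subsets of $[m]$ are not contained in $[m']$.

It remains to show that fewer than $\delta_iN^j$ members of $\cY_j(m')$ give $S_{m+1}$ a gain of at least $\theta^{i+1}$. This is clear if $m'=0$. Otherwise, Lemma~\ref{lem:net} was applied to $\cY_j(m')$, for this value of $i$, before $S_{m+1}$ arrived. Note that $\theta^{i+1}\ge\theta^i+(\theta-1)$. So if the claim failed, the node would have had a child $(Y,h+i)$ with $\gamma_X(S_{m+1},Y)\ge\theta^i$. The descent of $S_{m+1}$ would then not have stopped at this node.
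\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
By Lemma~\ref{lem:size}, only (c) remains. Fix a batch of capacity $N$ at $(X,h)$. Append copies of $X$ to its members to obtain a list $S_1,\dots,S_N$. These copies have gain $1$ on every nonempty subset of $X$, so the conclusion of Lemma~\ref{lem:rare} holds for the extended list.

For $u\in[N]$, let $f_u$ be the indicator function of $S_u$ on $X$, divided by $d(S_u\mid X)$. These functions have mean $1$, and for $s\le t$ we get from \eqref{eq:density} that
\begin{equation}\label{eq:rho}
\rho(u_1,\dots,u_s)=\frac{d(S_{u_1}\cap\dots\cap S_{u_s}\mid X)}{d(S_{u_1}\mid X)\cdots d(S_{u_s}\mid X)}\le\alpha^{-t}.
\end{equation}
We verify the hypothesis of Lemma~\ref{lem:tail}.

Let $2\le s\le t$ and $i\ge1$. Suppose that $u_1<\dots<u_s$ and $\rho(u)\ge\theta^{t(i+1)}$. Put $Y_j=X\cap S_{u_1}\cap\dots\cap S_{u_j}$. Since $\rho(u)\ge1$, we have $d(Y_j\mid X)\ge d(Y_s\mid X)\ge\alpha^t$. Thus $Y_j$ occurs in $\cY_j(u_{j+1}-1)$ for each $j<s$. By \eqref{eq:rho},
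\[
\rho(u)=\prod_{j=1}^{s-1}\gamma_X(S_{u_{j+1}},Y_j),
\]
so the $j$-th factor is at least $\theta^{i+1}$ for some $j$.

We count such tuples. There are fewer than $t$ choices for $j$, and at most $N$ choices for $u_{j+1}$. By Lemma~\ref{lem:rare}, there are then at most $2\delta_iN^j$ choices for $\{u_1,\dots,u_j\}$. The remaining entries can be chosen in at most $N^{s-j-1}$ ways. As $\rho$ is symmetric, a uniform $u\in[N]^s$ satisfies
\[
\Pr\bigl[\,u\text{ has distinct entries and }\rho(u)\ge\theta^{t(i+1)}\bigr]\le2t\cdot t!\,\delta_i.
\]

The probability that $u$ has a repeated entry is at most $t^2/N$. We classify the other tuples according to whether $\rho(u)<\theta^{2t}$, or $\theta^{t(i+1)}\le\rho(u)<\theta^{t(i+2)}$ for some $i\ge1$. This gives
\[
\E\bigl[((\rho_s-1)_+)^p\bigr]\le(\eta/2)^p+2t\cdot t!\sum_{i\ge1}\delta_i\theta^{t(i+2)p}+\frac{t^2}{N}\alpha^{-tp}.
\]
Since $\theta^{t(i+2)}\le\theta^{3ti}\le2^i$, the middle term is at most $4t\cdot t!\,2^{-(a-1)p}$, which is at most $(\eta/4)^p$ by \eqref{eq:a}. The last term is at most $(\eta/4)^p$ by \eqref{eq:C}, because $N\ge n/Q$. The total is therefore at most $\eta^p$, and Lemma~\ref{lem:tail} yields $\Pr[\rho_t\le1/2]\le2^{-p}$.

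If $u\in[N]^t$ and $\rho(u)>1/2$, then by \eqref{eq:C}--\eqref{eq:rho},
\[
|S_{u_1}\cap\dots\cap S_{u_t}|\ge\tfrac12\alpha^t|X|\ge\tfrac12\alpha^{t(H+1)}n\ge2^{-Cp\ell}n.
\]
So if $s$ members of the batch have a smaller intersection, then all $N^{t-s}$ extensions of their increasing sequence of indices to a $t$-tuple have $\rho\le1/2$. The number of such choices of $s$ members is thus at most $2^{-p}N^t/N^{t-s}=2^{-p}N^s$.
\end{proof}

\section{Online Coloring of Graphs with Few Cliques}\label{sec:few}

We now apply Theorem~\ref{thm:partition} to neighborhoods. In a $K_r$-free graph, a copy of $K_{r-1}$ has no common neighbor, so each batch will contain few copies of $K_{r-1}$. It may still contain some. For the induction to go through, we therefore prove a statement that tolerates a small number of cliques.

\begin{theorem}[Graphs with few cliques]\label{thm:few}
For each $r\ge2$ there is a positive integer $C_r$ with the following property. Let $\ell,n$ be positive integers with $C_r\ell^{r-1}\le\log n\le2^\ell$. There is a deterministic online algorithm that properly colors every graph on at most $n$ vertices, and that uses at most $5^r2^{-\ell}n$ colors whenever the graph has at most $2^{-C_r\ell^{r-1}}n^r$ copies of $K_r$.
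\end{theorem}
\begin{proof}
We proceed by induction on $r$.

\head{Base case.}
For $r=2$, let $C_2=2$ and use First-Fit. If it uses $q$ colors, then there is an edge between any two color classes. Hence $\binom q2\le2^{-2\ell}n^2$, and $q\le1+\sqrt2\cdot2^{-\ell}n\le25\cdot2^{-\ell}n$.

\head{Induction step.}
Let $r\ge3$. Let $t$ be the least power of two with $t\ge r-1$, and let $C=C(t)$. Put
\[
C_r=3(r+1)\,C\,C_{r-1},\qquad p=2C_{r-1}\ell^{r-2}+1,\qquad B=Cp\ell.
\]
Then $p$ is odd and $\ell\le p\le3C_{r-1}\ell^{r-2}$. Consequently,
\begin{equation}\label{eq:B}
\log n\ge C_r\ell^{r-1}\ge(r+1)B\ge rB+p.
\end{equation}
In particular, Theorem~\ref{thm:partition} applies with these values of $t,p,\ell,n$. By its condition (a) and \eqref{eq:B}, every capacity $N$ satisfies $C_{r-1}\ell^{r-2}\le p\le\log N\le2^\ell$. So the induction hypothesis provides an algorithm for the parameters $r-1,\ell,N$.

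Number the vertices in order of arrival, and let $S_v\subseteq[n]$ be the set of earlier neighbors of $v$. Call $v$ \emph{light} if $|S_v|<2^{-\ell}n$. We color the light vertices by First-Fit, with a palette of their own. This takes at most $2^{-\ell}n+1\le2\cdot2^{-\ell}n$ colors.

If $v$ is not light, we pass $S_v$ to the algorithm of Theorem~\ref{thm:partition} and place $v$ in the batch that receives $S_v$. The subgraph induced by a batch of capacity $N$ is colored by the algorithm for $r-1,\ell,N$, with a separate palette for each batch. The resulting coloring is proper and is produced online.

Suppose that the graph has at most $2^{-C_r\ell^{r-1}}n^r$ copies of $K_r$. By \eqref{eq:B}, this number is at most $2^{-rB-p}n^r$. We count the copies of $K_{r-1}$ in a batch of capacity $N$. By condition (c), at most $2^{-p}N^{r-1}$ of them have fewer than $2^{-B}n$ common earlier neighbors. Each of the others extends to at least $2^{-B}n$ copies of $K_r$ by adding a common earlier neighbor. No copy of $K_r$ arises twice, since the added vertex is its earliest vertex. So the number of these other copies is at most
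\[
\frac{2^{-rB-p}n^r}{2^{-B}n}=2^{-p}(2^{-B}n)^{r-1}\le2^{-p}N^{r-1},
\]
where the last step uses condition (a).

The batch thus contains at most $2^{1-p}N^{r-1}\le2^{-C_{r-1}\ell^{r-2}}N^{r-1}$ copies of $K_{r-1}$. By induction, it receives at most $5^{r-1}2^{-\ell}N$ colors. By condition (b), the total number of colors is at most $(2+4\cdot5^{r-1})2^{-\ell}n\le5^r2^{-\ell}n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $\ell=\lfloor(\log n/C_r)^{1/(r-1)}\rfloor$. For sufficiently large $n$, we have $\ell\ge1$ and $C_r\ell^{r-1}\le\log n\le2^\ell$. Theorem~\ref{thm:few} gives $g_r(n)\le5^r2^{-\ell}n$. For sufficiently large $n$, this implies the claim with $c'_r=\frac12C_r^{-1/(r-1)}$.
\end{proof}

\section{Chromatic Number Parameterized by Pathwidth}

In this section, we combine the two parts and return to the search for counterexamples.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
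By Corollary~\ref{cor:equiv} and Theorem~\ref{thm:online}, for sufficiently large $k$,
\[
\pi_r(k)\le12(k+1)\cdot2^{-c'_r(\log k)^{1/(r-1)}}\le k\cdot2^{-c_r(\log k)^{1/(r-1)}},
\]
where $c_r=c'_r/2$.
\end{proof}

The search procedures of \cite{OU} return a refutation at width $k$ exactly when the statement under test has a counterexample of width at most $k$. The following corollary therefore compares the widths at which the searches with and without joins succeed.

\begin{corollary}[The cost of omitting joins]
For $q\ge2$, consider the false statement that every triangle-free graph is $q$-colorable. The least treewidth of a counterexample is $2q-2$. If $q$ is sufficiently large, then every counterexample has pathwidth greater than $q\cdot2^{c_3\sqrt{\log q}}$.
\end{corollary}
\begin{proof}
The first claim restates the theorem of Dvo\v{r}\'ak and Kawarabayashi, since $\lceil(k+3)/2\rceil>q$ if and only if $k\ge2q-2$. Now let $k$ be the pathwidth of a counterexample. Graphs of pathwidth $k$ are $(k+1)$-colorable, so $k\ge q$. For large $q$, Theorem~\ref{thm:main} gives $q<k\cdot2^{-c_3\sqrt{\log k}}\le k\cdot2^{-c_3\sqrt{\log q}}$.
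\end{proof}

\section{Conclusion}

In this work, we showed that excluding a fixed clique lowers the largest chromatic number at pathwidth $k$ by more than any power of $\log k$, whereas at treewidth $k$ it saves only a constant factor. For width-based theorem proving, this means that joins cannot in general be traded for a polylogarithmic factor in the width, even for statements about coloring triangle-free graphs. This conclusion is asymptotic, and our constants are far too large to affect the widths that current implementations reach.

We do not claim that the bounds in Theorems~\ref{thm:main} and~\ref{thm:online} are tight. The lower bound in \eqref{eq:known} gives $\pi_r(k)=\Omega(k^{(r-2)/(r-1)})$. By Corollary~\ref{cor:equiv}, any improvement for either pathwidth or online coloring transfers to the other. A question better suited to automated search is to find the least $k\ge1$ with $\pi_3(k)<\lceil(k+3)/2\rceil$. Theorem~\ref{thm:main} shows that such a $k$ exists.

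\end{document}
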